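\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Ssc}{\mathcal{S}}
\newcommand{\Asc}{\mathcal{A}}
\newcommand{\Lsc}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\SubOpt}{SubOpt}

\title{\bf An Elementary Proof of the Pessimism Guarantee for
Generalized Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

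\begin{abstract}
Offline data often record many transitions but few rewards. For Markov decision
processes with generalized linear rewards and linear transitions, Zhang et al.\
(2025) proved a finite-sample guarantee for a pessimistic value iteration that uses
both kinds of data. We give a short proof of their main theorem, with the same
algorithm, assumptions, penalty orders and conclusion. Both estimation errors are
bounded by the length of a projected noise vector. Every high-probability estimate
then follows from one elementary volume lemma and the scalar inequalities of
Hoeffding and Bernstein. The proof needs no martingale inequality, matrix Bernstein
inequality, covering-number calculation or performance-difference identity. It also
yields explicit tuning constants and an explicit sample-size threshold, and it allows
the transition-only trajectories to come from other behavior policies.
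\end{abstract}

\section{Introduction}

In many longitudinal studies, states and actions are logged for every subject, while
the outcome of interest is measured for only a few. That outcome is often binary or
bounded, so its mean is poorly described by a linear model. An offline reinforcement
learning method should then learn the dynamics from all trajectories and a nonlinear
reward model from the labeled ones.

\citet{zhang2025} formalize this problem as the GRASP-MDP, a Markov decision process
(MDP) with a generalized linear reward mean and a linear transition kernel. Their
algorithm, GRASP, fits the two components separately and subtracts a penalty for
each. Their main result, Theorem~1, shows that the penalties dominate the Bellman
error. It then bounds the suboptimality by twice the expected total penalty along an
optimal trajectory. No coverage of the transition features is assumed.

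The original proof occupies Sections~S5.2--S5.3 and Lemmas~S7.2--S7.9 of their
supplement. For rewards, it compares population and empirical weighted Hessians by the
matrix Bernstein inequality \citep{tropp2015}, bounds the score through a
variance--information comparison, and localizes the estimator. For transitions, it
combines the self-normalized martingale inequality of \citet{abbasi2011} with four
nets, whose entropy depends on the penalty being calibrated. It ends with the
performance-difference identity of \citet{jin2021}.

We shorten the argument through two observations. The first is that, once the
state--action pairs at a step are fixed, each regression sees its noise only through
the projection onto the column space of its design. On the reward side, a single
first-order inequality then gives existence, localization and the confidence band,
without concentration of any weighted Hessian. The second is that, if each point of a
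ball is unlikely to be bad, the bad points are unlikely to fill a small copy of the
ball. This one fact controls the projected noise, the reward design and the
data-dependent value function.

The ingredients have several origins. The pessimism principle is that of
\citet{jin2021}, and placing the fitted value function in a fixed parametric family
goes back to \citet{jin2020}. We keep both, as well as the reward--transition split of
\citet{zhang2025}; \citet{hu2023} earlier studied reward-free data in linear MDPs. The
dependence between steps has also been treated by data splitting \citep{jin2021}, which
changes the algorithm, and by a reference--advantage decomposition \citep{xiong2023},
which assumes coverage. Neither gives the theorem considered here. Localization for
generalized linear models is standard \citep{chen1999,li2017,chardon2024}, as is
projecting the noise in least squares \citep{rigollet2023}. Bounding a supremum
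through the measure of a level set is the method of \citet{salem1954} and
\citet{kahane1985}, and shrinking a convex set toward one of its points is the device
of \citet{blum1999}. Our Lemmas~\ref{lem:proj} and~\ref{lem:design} are known
estimates, usually derived with nets \citep{vershynin2012}. We claim none of these
tools as new.

This paper makes three contributions. First, it combines these tools into a complete
proof that imports only two scalar inequalities. Second, it replaces the unspecified
constants and sample-size threshold by explicit ones; in particular, the transition
constant can be taken to be $6$ in every model. Third, it shows that the
transition-only trajectories need not be identically distributed.

\section{GRASP-MDP Framework}

We recall the model of \citet{zhang2025}. An episodic MDP has state space $\Ssc$,
action space $\Asc$, horizon $H$ and random rewards $r_h\in[0,1]$. Write $z=(x,a)$ for
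a state--action pair and $[H]=\{1,\ldots,H\}$. The symbol $\|\cdot\|$ denotes the
Euclidean norm of a vector and the operator norm of a matrix, and
$\|v\|_A=(v^\top Av)^{1/2}$. For each $h\in[H]$,
\[
\E[r_h\mid z_h=z]=g\bigl(\phi_r(z)^\top\theta_h^*\bigr),
\qquad
\P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle .
\]
The function $g$ and the features $\phi_r(z)\in\R^{d_r}$ and $\phi_p(z)\in\R^{d_p}$
are known. The parameter $\theta_h^*$ and the vector of measures $\mu_h$ are unknown.
The normalization is $\|\phi_r(z)\|\le1$, $\|\phi_p(z)\|\le1$ and
$\int\|\mu_h(dx)\|\le\sqrt{d_p}$.

For $V:\Ssc\to[0,H]$, put $\beta_h(V)=\int V\,d\mu_h$. The Bellman operator
$(\B_hV)(z)=\E[r_h+V(x_{h+1})\mid z_h=z]$ then satisfies
\begin{equation}\label{eq:bellman}
(\B_hV)(z)=g\bigl(\phi_r(z)^\top\theta_h^*\bigr)+\phi_p(z)^\top\beta_h(V),
\qquad \|\beta_h(V)\|\le H\sqrt{d_p}.
\end{equation}
A policy $\pi$ has value $V_1^\pi(x)=\E_\pi[\sum_hr_h\mid x_1=x]$. With $\pi^*$ an
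optimal policy, its suboptimality is $\SubOpt(\pi;x)=V_1^{\pi^*}(x)-V_1^\pi(x)$. We
adopt the usual convention, also implicit in the original, that suprema over actions
are measurable and greedy policies exist.

\section{Optimization Procedure under GRASP-MDP}

\subsection{Observed-data structure}

The data are $n+N$ i.i.d.\ trajectories generated by a behavior policy $\pi^b$. The
transitions $(z_h^\tau,x_{h+1}^\tau)$ are observed for all $\tau\in[n+N]$, and the
rewards $r_h^\tau$ only for $\tau\in[n]$. Abbreviate
$\phi_{r,h}^\tau=\phi_r(z_h^\tau)$ and $\phi_{p,h}^\tau=\phi_p(z_h^\tau)$.

\subsection{The GRASP algorithm}

Set $\widehat V_{H+1}=0$ and proceed backward through $h=H,\ldots,1$. With
$G(s)=\int_0^sg(u)\,du$, the reward estimate $\widetilde\theta_h$ minimizes
\[
\Lsc_h(\theta)=\frac1n\sum_{\tau=1}^n
\bigl\{G(\theta^\top\phi_{r,h}^\tau)-r_h^\tau\,\theta^\top\phi_{r,h}^\tau\bigr\}
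\]
over $\R^{d_r}$. Its curvature matrix is
$\widetilde\Sigma_h=\sum_{\tau=1}^n\dot g(\widetilde\theta_h^\top\phi_{r,h}^\tau)\,
\phi_{r,h}^\tau(\phi_{r,h}^\tau)^\top$.
The continuation value is fitted by ridge regression, with the ridge parameter
$\lambda=1$ prescribed in the original theorem:
\[
A_h=\bI+\sum_{\tau=1}^{n+N}\phi_{p,h}^\tau(\phi_{p,h}^\tau)^\top,
\qquad
\widehat\beta_h=A_h^{-1}\sum_{\tau=1}^{n+N}
\phi_{p,h}^\tau\widehat V_{h+1}(x_{h+1}^\tau).
\]
The estimated backup and its penalty are
\begin{align*}
(\widehat\B_h\widehat V_{h+1})(z)
&=g\bigl(\phi_r(z)^\top\widetilde\theta_h\bigr)+\phi_p(z)^\top\widehat\beta_h,\\
\widehat\Gamma_h(z)
&=\underbrace{\alpha_r\,\dot g\bigl(\phi_r(z)^\top\widetilde\theta_h\bigr)
\|\phi_r(z)\|_{\widetilde\Sigma_h^{-1}}}_{\widetilde\Gamma_{r,h}(z)}
+\underbrace{\alpha_p\|\phi_p(z)\|_{A_h^{-1}}}_{\widehat\Gamma_{p,h}(z)} .
\end{align*}
Writing $[s]_0^c=\max\{0,\min\{s,c\}\}$, the algorithm sets
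\[
\widehat Q_h=\bigl[\widehat\B_h\widehat V_{h+1}-\widehat\Gamma_h\bigr]_0^{H-h+1},
\qquad
\widehat V_h(x)=\max_{a\in\Asc}\widehat Q_h(x,a).
\]
It returns a policy $\widehat\pi$ that is greedy for $\widehat Q_h$ at each step.

\begin{definition}[\citealp{jin2021}]
The family $\{\widehat\Gamma_h\}$ is a $\xi$-uncertainty quantifier if, with
probability at least $1-\xi$,
\begin{equation}\label{eq:uq}
\bigl|(\widehat\B_h\widehat V_{h+1})(z)-(\B_h\widehat V_{h+1})(z)\bigr|
\le\widehat\Gamma_h(z)\qquad\text{for all }h\in[H],\ z\in\Ssc\times\Asc .
\end{equation}
\end{definition}

\section{Theoretical Analysis}

We use the two assumptions of \citet{zhang2025} and no others.

\begin{assumption}[Mean function]\label{ass:link}
The function $g$ is twice continuously differentiable, with $0<\dot g\le L$ and
$|\ddot g|\le L$ on $\R$.
\end{assumption}

\begin{assumption}[Reward curvature]\label{ass:curv}
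For some $\rho>0$ and all $h\in[H]$,
\[
\E_{\pi^b}\bigl[\dot g\bigl(\phi_r(z_h)^\top\theta_h^*\bigr)\,
\phi_r(z_h)\phi_r(z_h)^\top\bigr]\succeq\rho\bI .
\]
\end{assumption}

Since $L$ may be enlarged, we take $L\ge1$. Define
\[
\kappa=\min\Bigl\{1,\ \inf\bigl\{\dot g(s):|s|\le1+\max_h\|\theta_h^*\|\bigr\}\Bigr\},
\]
which is positive because $\dot g$ is positive and continuous. Below, $\E_\pi$
averages over a fresh trajectory with the data held fixed.

\begin{theorem}[GRASP under partial reward observation]\label{thm:main}
Let Assumptions~\ref{ass:link}--\ref{ass:curv} hold and let $\xi\in(0,1)$. Choose any
$c_r\ge8/\sqrt\kappa$ and $c_p\ge6$, and set
\[
\alpha_r=c_r\sqrt{d_r+\log(H/\xi)},\qquad
\alpha_p=c_p(d_p+d_r)H\sqrt{\zeta_+},
\]
where $\zeta_+=\log\{2(d_r+d_p)H(n+N)/\xi\}$. Suppose that $N\ge0$ and
\begin{equation}\label{eq:n}
n\rho\ \ge\ 3(L/\kappa)^3c_r^2\,\{d_r+\log(H/\xi)\}.
\end{equation}
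Then, with probability at least $1-\xi$, every $\widetilde\theta_h$ exists and is
unique, every $\widetilde\Sigma_h$ is invertible, and \eqref{eq:uq} holds. Thus
$\{\widehat\Gamma_h\}$ is a $\xi$-uncertainty quantifier. On the same event, for every
$x\in\Ssc$,
\[
\SubOpt(\widehat\pi;x)\le
2\sum_{h=1}^H\E_{\pi^*}\bigl[\widehat\Gamma_h(x_h,a_h)\mid x_1=x\bigr].
\]
\end{theorem}

\begin{remark}[Relation to the original statement]
This is Theorem~1 of \citet{zhang2025} with its largeness conditions made explicit.
Their Section~S5 likewise lets the constants depend on $L$ and on the infimum defining
$\kappa$. Condition~\eqref{eq:n} has the order required in their Lemma~S7.2, and it
does not involve $N$, $d_p$ or the transition design. As in their proof, the threshold
applies to both conclusions; the penalty is not even defined when $n<d_r$.
\end{remark}

Transition coverage turns the theorem into the rate of their Corollary~1. Taking $N=0$
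gives the case of complete reward observation.

\begin{corollary}[Rate under transition coverage]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose also that
$\E_{\pi^b}[\phi_p(z_h)\phi_p(z_h)^\top]\succeq\rho_p\bI$ for all $h$, and that
$(n+N)\rho_p\ge175\{d_p+\log(H/\xi)\}$. With probability at least $1-\xi$, for every
$x\in\Ssc$,
\[
\SubOpt(\widehat\pi;x)\le
2H\alpha_r\sqrt{\frac{2L^3}{\kappa n\rho}}+2H\alpha_p\sqrt{\frac{2}{(n+N)\rho_p}} .
\]
\end{corollary}

Both results are proved in Supplementary~\ref{sec:proofs}.

\section{Discussion and Conclusion}

Table~\ref{tab:compare} lists what replaces each part of the original argument. The
volume lemma is a close relative of a union bound over a net, and we still need a
bound that is uniform over a family of value functions. The dimension of that family
accounts for the factor $d_p+d_r$ in $\alpha_p$. The step is short for two reasons.
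Square roots of the penalty matrices make the family a Lipschitz image of a single
unit ball. Allowing an approximation error of $\alpha_p/4$ makes the volume cost
independent of the penalty, so $c_p$ does not appear on both sides of its own
calibration.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & \citet{zhang2025} & This paper\\
\midrule
Reward design & Matrix Bernstein for weighted Hessians & Lemma~\ref{lem:design}\\
Reward noise & Variance comparison and a net & Lemma~\ref{lem:proj}\\
Reward estimate & Expansion on an information ellipsoid & Inequality~\eqref{eq:basic}\\
Transition noise & Self-normalized martingale bound & Lemma~\ref{lem:proj} again\\
Fitted values & Four nets and an entropy bound & Lemma~\ref{lem:volume}\\
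Suboptimality & Performance-difference identity & Two telescoping sums\\
\bottomrule
\end{tabularx}
\end{table}

The proof of Theorem~\ref{thm:main} uses a common distribution only for the design of
the $n$ labeled trajectories. The theorem therefore remains true if each
transition-only trajectory has its own fixed behavior policy and initial distribution,
provided that all trajectories are independent and share the transition kernels. This
covers one form of the distribution shift that \citet{zhang2025} leave for future
work. Our argument does rely on independence across trajectories, so it does not
replace martingale methods for adaptively collected data.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Proofs}\label{sec:proofs}

\paragraph*{Proof roadmap.}
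At each step we use three events, \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3}, each
of which fails with probability at most $\xi/(4H)$. The rest of the argument is
deterministic. The probability bounds come from three general lemmas, proved in
Section~\ref{sec:lemmas}.

\paragraph*{Additional notation.}
Put $m=n+N$, $d=d_r+d_p$, $\ell=d_r+\log(H/\xi)$ and $\sigma=\rho/L$. The assumptions
give $\E_{\pi^b}[\phi_r(z_h)\phi_r(z_h)^\top]\succeq\sigma\bI$, which forces
$\sigma\le1$. By \eqref{eq:n}, the choice of constants and $d\ge2$,
\begin{equation}\label{eq:sizes}
n\sigma\ge3L^2\kappa^{-3}\alpha_r^2\ge192\,\ell,\qquad
m\ge3L,\qquad
e^{\zeta_+}\ge4mH/\xi,\qquad
\alpha_p\ge6dH .
\end{equation}
Let $X_h\in\R^{n\times d_r}$ and $\Phi_h\in\R^{m\times d_p}$ have rows
$(\phi_{r,h}^\tau)^\top$ and $(\phi_{p,h}^\tau)^\top$. Let $\Pi_{r,h}$ and $\Pi_{p,h}$
be the orthogonal projections onto their column spaces. The noise vectors are
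\[
\eta_h=\bigl(r_h^\tau-g(\theta_h^{*\top}\phi_{r,h}^\tau)\bigr)_{\tau\le n},
\qquad
e_h(V)=\bigl(V(x_{h+1}^\tau)-\beta_h(V)^\top\phi_{p,h}^\tau\bigr)_{\tau\le m}.
\]
Conditionally on $(z_h^\tau)_{\tau\le m}$, the projections are fixed, and $\eta_h$ has
independent centered coordinates, each confined to an interval of length $1$. The same
holds for $e_h(V)$, with length $H$, when $V:\Ssc\to[0,H]$ is nonrandom. We apply
Lemma~\ref{lem:proj} under this conditioning and then average.

\subsection{Reward Calculation}\label{sec:reward}

Fix $h$. By Lemma~\ref{lem:design} with $\delta=\xi/H$, and by \eqref{eq:sizes}, the
event
\begin{equation}\label{eq:E1}
X_h^\top X_h\succeq\tfrac12n\sigma\bI\succeq L^2\kappa^{-3}\alpha_r^2\bI \tag{E1}
\end{equation}
fails with probability at most $\xi/(4H)$. Since $\kappa\alpha_r^2/18\ge3\ell$,
Lemma~\ref{lem:proj} shows that
\begin{equation}\label{eq:E2}
\|\Pi_{r,h}\eta_h\|\le\tfrac13\sqrt\kappa\,\alpha_r \tag{E2}
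\end{equation}
fails with probability at most $4^{d_r}e^{-3\ell}\le\xi/(4H)$. Assume both events hold.

Let $U$ be the closed ball of radius $\kappa/(2L)$ about $\theta_h^*$. For
$\|u\|\le1$, the values of $\theta\mapsto\dot g(\theta^\top u)$ on $U$ are at least
$\kappa$, and they differ by at most $\kappa$ because $|\ddot g|\le L$. Hence
\begin{equation}\label{eq:slopes}
\kappa\le\dot g(\theta^\top u)\le2\dot g(\theta'^\top u)
\qquad\text{for all }\theta,\theta'\in U,\ \|u\|\le1 .
\end{equation}
Let $\theta_h^*+\Delta$ minimize $\Lsc_h$ over $U$, so that
$\Delta^\top\nabla\Lsc_h(\theta_h^*+\Delta)\le0$. By the mean value theorem,
\[
n\nabla\Lsc_h(\theta_h^*+\Delta)
=\sum_{\tau\le n}w_\tau(\Delta^\top\phi_{r,h}^\tau)\phi_{r,h}^\tau-X_h^\top\eta_h,
\]
where $w_\tau=\dot g(\theta_\tau^\top\phi_{r,h}^\tau)$ for some $\theta_\tau\in U$.
Since $X_h\Delta$ lies in the range of $\Pi_{r,h}$, we obtain
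\begin{equation}\label{eq:basic}
\kappa\|X_h\Delta\|^2
\le\sum_{\tau\le n}w_\tau(\Delta^\top\phi_{r,h}^\tau)^2
\le\eta_h^\top X_h\Delta
\le\tfrac13\sqrt\kappa\,\alpha_r\|X_h\Delta\| .
\end{equation}
Thus $\|X_h\Delta\|\le\alpha_r/(3\sqrt\kappa)$, and the sum in \eqref{eq:basic} is at
most $\alpha_r^2/9$.

By \eqref{eq:E1}, $\|\Delta\|\le\kappa/(3L)$, so the minimizer is interior to $U$. The
loss is strictly convex, because $\dot g>0$ and $X_h$ has full column rank. Therefore
$\widetilde\theta_h=\theta_h^*+\Delta$ is its unique minimizer on $\R^{d_r}$, and
\begin{equation}\label{eq:range}
\|\widetilde\theta_h-\theta_h^*\|\le1,
\qquad
\widetilde\Sigma_h\succeq\kappa X_h^\top X_h\succeq\alpha_r^2\bI .
\end{equation}
By \eqref{eq:slopes}, the weights in $\widetilde\Sigma_h$ are at most $2w_\tau$, so
$\|\Delta\|_{\widetilde\Sigma_h}^2\le2\alpha_r^2/9\le\alpha_r^2/4$. The mean value
theorem, \eqref{eq:slopes} and Cauchy--Schwarz now give, for every $z$ and
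$u=\phi_r(z)$,
\begin{equation}\label{eq:rewardband}
\bigl|g(u^\top\widetilde\theta_h)-g(u^\top\theta_h^*)\bigr|
\le2\dot g(u^\top\widetilde\theta_h)\,
\|u\|_{\widetilde\Sigma_h^{-1}}\|\Delta\|_{\widetilde\Sigma_h}
\le\widetilde\Gamma_{r,h}(z).
\end{equation}

\subsection{Uniform Transition Calculation}\label{sec:transition}

Fix $h<H$, and consider tuples
\[
\omega=(v,M_r,b,M_p)\in
\R^{d_r}\times\R^{d_r\times d_r}\times\R^{d_p}\times\R^{d_p\times d_p}.
\]
Let $|\omega|$ be the largest of the four block norms, and let $K=\{|\omega|\le1\}$.
The dimension is at most $d^2$, since $d_r+d_p\le2d_rd_p$. For $\omega\in K$, define
the nonrandom function
\[
V_\omega(x)=\sup_{a\in\Asc}
\Bigl[g(s)-\dot g(s)\|M_r\phi_r\|+Hm\,b^\top\phi_p-\alpha_p\|M_p\phi_p\|\Bigr]_0^{H-h},
\]
where $s=\phi_r^\top(\theta_{h+1}^*+v)$ and the features are evaluated at $(x,a)$. On
$K$, the four terms are Lipschitz in $\omega$ with constants $L$, $2L$, $Hm$ and
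$\alpha_p$. By \eqref{eq:sizes}, these sum to at most $2Hm+\alpha_p\le m\alpha_p$.
Clipping, suprema and conditional expectations do not increase uniform distances, so
\begin{equation}\label{eq:lip}
\|e_h(V_\omega)-e_h(V_{\omega'})\|\le2m^{3/2}\alpha_p\,|\omega-\omega'| .
\end{equation}

Call $\omega$ bad if $\|\Pi_{p,h}e_h(V_\omega)\|>\alpha_p/2$. By Lemma~\ref{lem:proj},
a fixed $\omega$ is bad with probability at most
$4^{d_p}\exp(-c_p^2d^2\zeta_+/8)\le e^{-3d^2\zeta_+}$. Apply Lemma~\ref{lem:volume}
with $\epsilon=1/(8m^{3/2})$, and note that $2/\epsilon\le(4m)^2\le e^{2\zeta_+}$.
Except with probability $e^{2d^2\zeta_+}e^{-3d^2\zeta_+}\le\xi/(4H)$, every point of
$K$ is within $\epsilon$ of a point of $K$ that is not bad. In that case
\eqref{eq:lip} gives
\begin{equation}\label{eq:E3}
\|\Pi_{p,h}e_h(V_\omega)\|\le\tfrac12\alpha_p+\tfrac14\alpha_p
\qquad\text{for all }\omega\in K. \tag{E3}
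\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With probability at least $1-3\xi/4$, the events \eqref{eq:E1} and \eqref{eq:E2} hold
for all $h\le H$, and \eqref{eq:E3} holds for all $h<H$. Work on this intersection.
Section~\ref{sec:reward} gives existence, uniqueness and invertibility.

For $h<H$, we have $\widehat V_{h+1}=V_{\widehat\omega}$ with
\[
\widehat\omega=\Bigl(\widetilde\theta_{h+1}-\theta_{h+1}^*,\
\alpha_r\widetilde\Sigma_{h+1}^{-1/2},\
\widehat\beta_{h+1}/(Hm),\ A_{h+1}^{-1/2}\Bigr).
\]
This point lies in $K$, by \eqref{eq:range} and because $A_{h+1}\succeq\bI$ and
$0\le\widehat V_{h+2}\le H$. Hence $e=e_h(\widehat V_{h+1})$ satisfies
$\|\Pi_{p,h}e\|\le3\alpha_p/4$. For $h=H$ the same bound holds because $e=0$.

Put $\beta=\beta_h(\widehat V_{h+1})$ and $y=\widehat\beta_h-\beta$. The definition of
$\widehat\beta_h$ gives $A_hy=\Phi_h^\top e-\beta$. Both $\|\Phi_hy\|$ and $\|y\|$ are
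at most $\|y\|_{A_h}$, so \eqref{eq:bellman} and \eqref{eq:sizes} yield
\[
\|y\|_{A_h}^2=e^\top\Phi_hy-\beta^\top y
\le\bigl(\|\Pi_{p,h}e\|+H\sqrt{d_p}\bigr)\|y\|_{A_h}
\le\alpha_p\|y\|_{A_h}.
\]
By Cauchy--Schwarz, $|\phi_p(z)^\top y|\le\widehat\Gamma_{p,h}(z)$ for every $z$.
Adding \eqref{eq:rewardband} proves \eqref{eq:uq}.

The function $\B_h\widehat V_{h+1}$ takes values in $[0,H-h+1]$. Thus \eqref{eq:uq}
and the definition of $\widehat Q_h$ imply
\[
\B_h\widehat V_{h+1}-2\widehat\Gamma_h\le\widehat Q_h\le\B_h\widehat V_{h+1}.
\]
We always have $\widehat V_h(x_h)\ge\widehat Q_h(z_h)$, with equality almost surely
under $\widehat\pi$. For trajectories started at $x$, it follows that
\begin{align*}
\E_{\widehat\pi}\bigl[\widehat V_h(x_h)-\widehat V_{h+1}(x_{h+1})\bigr]
&\le\E_{\widehat\pi}[r_h],\\
\E_{\pi^*}\bigl[\widehat V_h(x_h)-\widehat V_{h+1}(x_{h+1})\bigr]
&\ge\E_{\pi^*}\bigl[r_h-2\widehat\Gamma_h(z_h)\bigr].
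\end{align*}
Summed over $h$, both left sides equal $\widehat V_1(x)$. Therefore
\[
V_1^{\pi^*}(x)-2\sum_{h=1}^H\E_{\pi^*}\bigl[\widehat\Gamma_h(z_h)\mid x_1=x\bigr]
\le\widehat V_1(x)\le V_1^{\widehat\pi}(x). \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
By Lemma~\ref{lem:design} with $\delta=\xi/H$, we have $A_h\succeq\frac12m\rho_p\bI$
for all $h$, except with probability $\xi/4$. Intersect this with the event of
probability at least $1-3\xi/4$ used above. Then
$\widehat\Gamma_{p,h}\le\alpha_p\sqrt{2/(m\rho_p)}$. By \eqref{eq:E1} and
\eqref{eq:range}, $\widetilde\Sigma_h\succeq\frac12\kappa n\sigma\bI$, so
$\widetilde\Gamma_{r,h}\le\alpha_r\sqrt{2L^3/(\kappa n\rho)}$. Substitute these bounds
into Theorem~\ref{thm:main}.
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

We use two classical inequalities for independent centered real random variables $Y_i$
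and $t>0$ \citep[Chapter~2]{boucheron2013}. If each $Y_i$ lies in an interval of length
$R_i$, Hoeffding's inequality states that
\[
\P\Bigl(\sum_iY_i>t\Bigr)\le\exp\Bigl(-\frac{2t^2}{\sum_iR_i^2}\Bigr).
\]
If $|Y_i|\le R$ and $\sum_i\E Y_i^2\le\nu$, Bernstein's inequality states that
\[
\P\Bigl(\Bigl|\sum_iY_i\Bigr|>t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2(\nu+Rt/3)}\Bigr).
\]

\begin{lemma}[Volume]\label{lem:volume}
Let $K$ be the closed unit ball of a $D$-dimensional normed space, and let
$0<\epsilon\le1$. Let $F\subseteq K$ be a jointly measurable random set with
$\P(\omega\in F)\le p$ for every $\omega\in K$. With probability at least
$1-(2/\epsilon)^Dp$, every point of $K$ is within $\epsilon$ of a point of
$K\setminus F$.
\end{lemma}

\begin{proof}
Normalize volume so that $\vol(K)=1$. Fubini's theorem gives $\E\vol(F)\le p$, so
Markov's inequality gives $\vol(F)<(\epsilon/2)^D$ with the stated probability. For any
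$\omega\in K$, the set $(1-\epsilon/2)\omega+(\epsilon/2)K$ lies in $K$, stays within
$\epsilon$ of $\omega$, and has volume $(\epsilon/2)^D$. It is therefore not contained
in $F$.
\end{proof}

In all three applications, $F$ is a superlevel set of a random function that is
continuous on $K$, so joint measurability holds.

\begin{lemma}[Projected noise]\label{lem:proj}
Let $Y$ be a random vector with independent centered coordinates, each confined to an
interval of length $R$. For a fixed orthogonal projection $\Pi$ of rank at most $k$ and
any $t>0$,
\[
\P(\|\Pi Y\|>Rt)\le4^ke^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\Pi\ne0$. Let $K$ be the Euclidean unit ball in the range of $\Pi$. For
$v\in K$, Hoeffding's inequality gives $\P(v^\top Y>Rt/2)\le e^{-t^2/2}$. Let $v_0$
maximize $v^\top Y$ over $K$, so that $v_0^\top Y=\|\Pi Y\|$. By
Lemma~\ref{lem:volume}, except with probability $4^ke^{-t^2/2}$, some $v\in K$ has
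$\|v-v_0\|\le1/2$ and $v^\top Y\le Rt/2$. Then
\[
\|\Pi Y\|=v^\top Y+(v_0-v)^\top\Pi Y\le\tfrac12Rt+\tfrac12\|\Pi Y\| . \qedhere
\]
\end{proof}

\begin{lemma}[Design]\label{lem:design}
Let $u_1,\ldots,u_n\in\R^k$ be i.i.d., with $\|u_i\|\le1$ and
$S=\E u_iu_i^\top\succeq\sigma\bI$. If $0<\delta\le1$ and
$n\sigma\ge175\{k+\log(1/\delta)\}$, then
$\sum_iu_iu_i^\top\succeq\frac12n\sigma\bI$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Put $W=\sum_iu_iu_i^\top-nS$ and $K=\{v:\|v\|_S\le1\}$. For $v\in K$, the variables
$(v^\top u_i)^2$ lie in $[0,1/\sigma]$ and have mean at most $1$, hence variance at
most $1/\sigma$. Bernstein's inequality gives
$\P(|v^\top Wv|>n/4)\le2e^{-n\sigma/35}$.

Let $v_0\in K$ attain $\gamma=\max_{v\in K}|v^\top Wv|=\|S^{-1/2}WS^{-1/2}\|$. By
Lemma~\ref{lem:volume}, except with probability
$2\cdot8^ke^{-n\sigma/35}\le2(8e^{-5})^k\delta\le\delta/4$, some $v\in K$ has
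$\|v-v_0\|_S\le1/4$ and $|v^\top Wv|\le n/4$. Then
\[
\gamma\le|v^\top Wv|+|(v_0-v)^\top W(v_0+v)|\le\tfrac14n+\tfrac12\gamma .
\]
Thus $\gamma\le n/2$, which gives
$\sum_iu_iu_i^\top\succeq\frac12nS\succeq\frac12n\sigma\bI$.
\end{proof}

\end{document}
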